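# Exploration without Punishment: Sharp Thresholds for Incentivized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under which beliefs can self-interested agents be persuaded to explore an unknown MDP? Simchowitz and Slivkins explore everything that is reachable with probability $\rho$, provided that the prior allows all rewards to be at most $r_{\rm alt}\rho/(18H)$ at once. Here $H$ is the horizon and $r_{\rm alt}$ lower-bounds the expected reward of an untried action. We find the right threshold. It is $r_{\rm alt}$ when rewards are independent of transitions, and $r_{\rm alt}/H$ for arbitrary priors. Neither can be raised by any factor larger than one. Our algorithm needs a number of episodes that is linear in $1/\rho$ up to logarithms, which is optimal; the earlier bound is at least $\rho^{-5}$. For independent rewards, the result extends to agents who revise their choices during an episode.

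## 1 Introduction

When is incentivized exploration possible at all? A platform recommends actions to a sequence of agents, and each agent complies only if doing so is in her interest. For bandits with independent arms the answer is known: essentially, each arm must have some chance of being worse than the prior mean of each other arm (Sellke and Slivkins, 2023). For reinforcement learning (RL), the guarantee of Simchowitz and Slivkins (2024), henceforth SS, asks for much more. All rewards must have a chance of being nearly zero. We close the gap between these two conditions.

**Problem formulation.** We use the model of SS, with $S$ states, $A$ actions and $H$ stages. Let $\mathcal E$ be the set of the $D=SAH$ triples $e=(x,a,h)$. An MDP model $\mu$ gives each triple a transition distribution $p(\cdot\mid e)$ and a reward distribution $R_e$ with mean $r_e$. It also specifies the distribution of the initial state. Rewards lie in a fixed countable subset of $[0,1]$. Given $\mu$, rewards and transitions are drawn independently. The model is drawn once from a known prior.

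A *policy* is a map $\pi:[S]\times[H]\to[A]$, and $\mathrm{val}(\pi;\mu)$ is its expected total reward. In each episode the algorithm recommends a policy to a new agent, who sees nothing of the past, and then observes her trajectory. The algorithm must be *Bayesian incentive-compatible* (BIC): conditional on being recommended in a given episode, a policy maximizes the expectation of $\mathrm{val}(\cdot\,;\mu)$.

Let $d^\pi(e)$ be the probability that $\pi$ visits $e$ under $\mu$, and let $W_e=\max_\pi d^\pi(e)$. The objective is *$(\rho,n,\delta,K)$-traversal*: with probability at least $1-\delta$, every triple with $W_e\ge\rho$ is visited $n$ times within $K$ episodes.

**Challenges.** The main theorem of SS has two prior-dependent parameters, defined in Section 2. The number $r_{\rm alt}$ lower-bounds the posterior mean of an unobserved reward. The number $q_{\rm pun}(\epsilon)$ lower-bounds the probability that all mean rewards are at most $\epsilon$. They obtain traversal with
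$$K=O\!\left(\frac{SAH^4\,n}{\rho^3\,r_{\rm alt}^3\;q_{\rm pun}\big(r_{\rm alt}\rho/(18H)\big)}\right)\qquad\text{for } n\ge\tilde\Omega\!\left(\frac{SH^4}{\rho^2r_{\rm alt}^2}\right). \tag{1}$$
(This is Theorem 4.4 in their February 2023 version, which prints $q_{\rm pun}$ where its reciprocal is meant.)

The small threshold comes from their method. Explored triples are *punished*, that is, made to look so bad that a $\rho$-chance of one new reward outweighs $H$ known ones. If rewards are bounded away from zero, (1) is therefore vacuous for small $\rho$ or large $H$. For independent Beta priors with fixed parameters, it is $(18H/\rho)^{\Theta(SAH)}$ per sample.

**Results and techniques.** Call a prior *decoupled* if $(R_e)_{e\in\mathcal E}$ is independent of the transitions. Rewards may still be correlated among themselves, and so may transitions. Let $\kappa=1$ for decoupled priors and $\kappa=H$ otherwise.

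We prove that **any $\epsilon<r_{\rm alt}/\kappa$ suffices** (Theorems 3.1 and 4.1). We also replace $q_{\rm pun}(\epsilon)$ by a parameter $q=q(\epsilon)\ge q_{\rm pun}(\epsilon)$, which asks only that one weighted average of the rewards be small at a time. With $\gamma=(r_{\rm alt}/\kappa-\epsilon)/6$, our bound is
$$K=O\!\left(\frac{SAH}{\rho\,\gamma\,q}\Big(n+\frac{S^2AH^7\Lambda^2}{\gamma^3}\Big)\right),\qquad \Lambda=\ln\frac{2SAHn}{\rho\,\delta\,\gamma\,q}. \tag{2}$$
For the Beta priors above, this is $2^{O(SAH)}n/\rho$ up to logarithms. Further:

- Both thresholds are sharp, and the factor $n/(\rho\gamma q)$ is necessary (Theorem 5.3).
- For independent rewards, the threshold $r_{\rm alt}$ still suffices when agents can revise their choices after each stage. SS left this setting open. For correlated rewards, traversal with such agents can be impossible (Section 4.2).
- A finite family of atomless reward priors permits traversal of all MDPs if and only if it permits traversal of all two-armed bandits (Corollary 5.1).

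Our algorithm *levels* rewards instead of punishing them. It sends a signal under which the explored triples have exactly prescribed posterior means. This steers the agents who receive the signal along policies of our choice, with a number of exceptions that grows only polylogarithmically over time (Proposition 3.6).

**Discussion and limitations.** The thresholds are sharp as conditions on $\epsilon$, $r_{\rm alt}$ and $H$; they do not decide traversability for each individual prior. The factor $1/q$ can be exponential in $SAH$. The additive term in (2) is not optimized, so for constant $\rho$ and small $n$, (2) can exceed (1) by a polynomial factor. Like SS, we assume a known prior and the power to commit. We do not address computation.

**Some notation.** Every episode begins at a dummy triple $0$, which has no reward and whose transition $p(\cdot\mid0)$ is the initial distribution. Write $\mathcal E_0=\mathcal E\cup\{0\}$. Stage-$H$ triples lead to a fixed terminal state. A *path* is a trajectory with its rewards erased.

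**Map of the paper.** Section 2 gives the algorithm, and Section 3 analyzes it for decoupled priors. Section 4 treats arbitrary priors and adaptive agents. Section 5 contains corollaries and lower bounds. Two routine calculations are in the appendices.

### 1.1 Related Work

Incentivized exploration originates with Kremer et al. (2014) and Che and Hörner (2018). Mansour et al. (2020) introduced hidden exploration and a general reduction for bandits. To our knowledge, (1) is the best published guarantee for traversing an unknown MDP.

Hu et al. (2022) and Sellke (2023) study combinatorial semi-bandits. These have no unknown transitions, and the exploration schemes in both papers rely on rewards that can be near zero. Schiffer and Sellke (2025) obtain polynomial sample complexity for linear bandits on the unit ball. One of their lemmas is the closest precursor of our technique; see Section 2.

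In Markov persuasion (Wu et al., 2022; Bernasconi et al., 2023), the sender's advantage comes from fresh private observations. Here it comes only from earlier agents.

From RL we borrow the division into explored and unexplored triples (Kearns and Singh, 2002) and the use of one reaching policy per destination (Jin et al., 2020).

## 2 Our Algorithm: Hidden Leveling

**Preliminaries: ledgers.** Following SS, a *ledger* $\lambda$ is a finite list of trajectories in which the rewards at some set of *censored* triples are erased. Its *canonical posterior* $\mathbb P_{\rm can}[\cdot\mid\lambda]$ is the prior reweighted by the likelihood of the listed transitions and remaining rewards. We consider only ledgers of positive likelihood. Define
$$r_{\rm alt}=\inf_{\lambda}\ \min_{e\text{ censored in }\lambda}\mathbb E_{\rm can}[r_e\mid\lambda],\qquad q(\epsilon)=\inf_{\lambda\text{ totally censored}}\ \inf_{w}\ \mathbb P_{\rm can}\Big[\sum_ew_er_e\le\epsilon\ \Big|\ \lambda\Big],$$
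where $w$ ranges over probability vectors on $\mathcal E$. The parameter $q_{\rm pun}(\epsilon)$ of SS uses the smaller event $\{\max_er_e\le\epsilon\}$, so $q(\epsilon)\ge q_{\rm pun}(\epsilon)$.

A decoupled prior is *reward-independent* if the $R_e$ are mutually independent. Then $r_{\rm alt}=r_{\min}$ and $q(\epsilon)\ge f_{\min}(\epsilon)^{SAH}$, where $r_{\min}=\min_e\mathbb E[r_e]$ and $f_{\min}(\epsilon)=\min_e\mathbb P[r_e\le\epsilon]$.

**Key ideas.** All trajectories have the same length. If all explored triples have the same posterior mean $c$, an agent is therefore indifferent among explored paths, however large $c$ is. Now lower the mean by $\gamma$ wherever a triple disagrees with a *target* policy. The agent will leave the target only to seek unexplored triples, and these soon run out.

The means must be exact, since an additive error could outweigh the incentives at rarely reached states. A separation argument provides an exact signal.

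**Algorithm specification.** The inputs are a number of phases $T$, a confidence level $\delta$, and $\epsilon\in[0,r_{\rm alt}/\kappa)$ with $q=q(\epsilon)>0$. Set
$$\gamma=\frac{r_{\rm alt}/\kappa-\epsilon}{6},\qquad c=\epsilon+5\gamma,\qquad L=\Big\lceil\frac{2}{\gamma q}\Big\rceil,$$
$$\eta=\frac{\gamma}{20H^2},\qquad \iota=\ln\frac{16DST^2L}{\delta},\qquad N=\Big\lceil\frac{S\iota}{\eta^2}\Big\rceil .$$

Each phase has $L$ episodes. One of them is *recorded*, and data from the others are discarded. At the start of a phase, let $n_e$ count the recorded visits to $e\in\mathcal E_0$, and let $n_{e,x}$ count those followed by state $x$. The set of *explored* triples is $V=\{e\in\mathcal E:n_e\ge N\}$. Let $Y$ be the list of recorded rewards at triples in $V$.

Phase $\ell$ proceeds as follows.

1. Draw a target policy $\pi^*_\ell$ by a rule that depends only on earlier targets and recorded paths. The *transcript* $\mathcal T_\ell$ consists of these targets and paths, together with $\pi^*_\ell$.
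2. For $e=(x,a,h)\in V$, set $\theta_e=c$ if $a=\pi^*_\ell(x,h)$, and $\theta_e=c-\gamma$ otherwise. Take a function $g(Y)\in[1/L,1]$ from Lemma 3.3, fixing one such function for each transcript.
3. Choose the recorded episode uniformly at random and give it the bit $1$. Independently give each other episode the bit $1$ with probability $(Lg(Y)-1)/(L-1)$, and the bit $0$ otherwise.
4. In each episode, recommend a policy that maximizes the expected value given $\mathcal T_\ell$ and that episode's bit. Break ties by a fixed rule.

For traversal, we use the following rule in step 1. For $e\in\mathcal E_0$, define
$$\underline p(x\mid e)=\frac{(n_{e,x}-\iota/\eta)_+}{(1+\eta)\,n_e}\ \text{ if }n_e\ge N,\qquad \underline p(x\mid e)=0\ \text{ otherwise}.$$
A *cautious run* of a policy collects the reward at its current triple $e$, then moves to $x$ with probability $\underline p(x\mid e)$. With the remaining probability it is *killed*. Let $\underline d^\pi(e)$ be the probability that the cautious run of $\pi$ visits $e$. The rule draws $e\in\mathcal E$ uniformly and returns a policy that maximizes $\underline d^\pi(e)$.

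**Comparison to prior work.** Hiding one special episode in each phase is due to Mansour et al. (2020). Keeping only these episodes, so that posteriors stay canonical, is the ledger hygiene of SS. Schiffer and Sellke (2025, Lemma 2.2) show that a distribution not confined to a halfspace can be reweighted to have mean zero, with weights bounded below. They use this to make an agent indifferent among explored directions.

Lemma 3.3 is a statement of the same kind. What we add is that $r_{\rm alt}$ and the one-sided parameter $q$ together imply the required halfspace condition, and that the resulting signal steers agents through unknown transitions.

## 3 Analysis: Decoupled Priors

**Theorem 3.1.** *Consider a decoupled prior and $\epsilon\in[0,r_{\rm alt})$ with $q=q(\epsilon)>0$. For all $\rho,\delta\in(0,1]$ and $n\ge1$, Hidden Leveling with a suitable $T$ is BIC and achieves $(\rho,n,\delta,K)$-traversal. Here $K$ is given by (2) with $\gamma=(r_{\rm alt}-\epsilon)/6$.*

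Only the proof of Lemma 3.5 uses that the prior is decoupled. Everything else in this section holds for either value of $\kappa$.

### 3.1 Ledger Hygiene and Leveling

The next two lemmas hold by a joint induction on $\ell$. Once $g$ exists in a phase, the recommendation in its recorded episode is a function of the transcript. This is all that later phases need.

**Lemma 3.2 (Hygiene).** *Given $\mu$ and $\mathcal T_\ell$, the rewards recorded before phase $\ell$ are independent, with laws $R_e$. Given $\mathcal T_\ell$ and the recorded rewards at any set of triples, the posterior is the canonical one, with all other triples censored.*

*Proof.* Targets and recorded recommendations do not depend on observed rewards. Hence the probability under $\mu$ of a transcript and its rewards is a product of three factors: one free of $\mu$, the product of the transition probabilities, and the product of the reward probabilities. This gives the first claim. For the second, sum out the censored rewards and apply Bayes' rule. ∎

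**Lemma 3.3 (Leveling).** *Condition on $\mathcal T_\ell$, and let $\theta\in[\epsilon+4\gamma,\epsilon+5\gamma]^V$. There is a function $g(Y)\in[1/L,1]$ with $\mathbb E[g(Y)(r_e-\theta_e)]=0$ for all $e\in V$.*

*Proof.* As $g$ ranges over functions with values in $[1/L,1]$, the vectors $(\mathbb E[g(Y)(r_e-\theta_e)])_{e\in V}$ form a convex set. It is compact, by dominated convergence and because $Y$ has countable range. Suppose it misses the origin. Then some $w\in\mathbb R^V$ with $\|w\|_1=1$ satisfies
$$\mathbb E[g(Y)Z]>0\ \text{ for all such }g,\qquad\text{where } Z=\sum_{e\in V}w_e(r_e-\theta_e)\in[-1,1]. \tag{3}$$

Let $V_+=\{e:w_e>0\}$ and $s=\sum_{e\in V_+}w_e$. If $s=0$, let $F$ be the sure event. Otherwise let $X=\sum_{e\in V_+}w_er_e/s$, let $\hat X$ be the same average of the empirical mean rewards, and put $F=\{\hat X\le\epsilon+\gamma\}$.

Suppose $s>0$. By Lemma 3.2 and Hoeffding's inequality, given $\mu$, each of the events $\hat X>X+\gamma$ and $\hat X<X-\gamma$ has probability at most $\exp(-2N\gamma^2)\le1/L\le\gamma q/2$. Since $\mathbb P[X\le\epsilon]\ge q$, we get $\mathbb P[F]\ge q/2$. Therefore
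$$\mathbb E[X\mathbf 1_F]\le(\epsilon+2\gamma)\mathbb P[F]+\gamma q/2\le(\epsilon+3\gamma)\mathbb P[F].$$
So the triples in $V_+$ contribute at most $-\gamma s$ to $\mathbb E[Z\mid F]$.

In both cases, $F$ is determined by the recorded rewards at $V_+$. For $e\notin V_+$, Lemma 3.2 thus gives $\mathbb E[r_e\mid F]\ge r_{\rm alt}\ge\theta_e+\gamma$. These triples contribute at most $-\gamma(1-s)$.

Altogether $\mathbb E[Z\mathbf 1_F]\le-\gamma q/2$. Taking $g=1$ on $F$ and $g=1/L$ elsewhere gives $\mathbb E[gZ]\le-\gamma q/2+1/L\le0$. This contradicts (3). ∎

The algorithm is thus well defined. It is BIC by the tower rule, because each recommendation is a function of the transcript and the bit, and is optimal given them.

Given $(\mu,\mathcal T_\ell,Y)$, a fixed episode of phase $\ell$ has bit $1$ with probability $\frac1L+\frac{L-1}{L}\cdot\frac{Lg-1}{L-1}=g$. Let $Q$ be the posterior given $\mathcal T_\ell$ and bit $1$. It is the posterior given $\mathcal T_\ell$, reweighted by $g(Y)$. Writing $\bar r_e=\mathbb E_Q[r_e]$, Lemmas 3.2 and 3.3 give
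$$\bar r_e=\theta_e\ \ (e\in V),\qquad \bar r_e\ge r_{\rm alt}\ \ (e\notin V),\qquad Q\le L\cdot\mathbb P[\,\cdot\mid\mathcal T_\ell]. \tag{4}$$
The policy $\pi_\ell$ in the recorded episode is optimal under $Q$.

### 3.2 Analysis for a Single Phase

For $e\in\mathcal E_0$, put $b_e=\min\{1,N/n_e\}$, with $b_e=1$ if $n_e=0$. Let $G_\ell$ be the event that, at the start of phase $\ell$,
$$\underline p\le p\qquad\text{and}\qquad\sum_x\big(p(x\mid e)-(1+3\eta)\underline p(x\mid e)\big)_+\le b_e\quad\text{for all }e\in\mathcal E_0 .$$
The following estimates are proved in Appendix A.

**Lemma 3.4 (Simulation).**

*(a) At an explored triple, a cautious run is killed with probability at most $2\eta$.*

*(b) With probability at least $1-\delta/(4TL)$, all of $G_1,\dots,G_T$ hold.*

*(c) Fix a policy $\pi$ and a set of state–stage pairs. Let $\Omega$ and $\underline\Omega$ be the probabilities that the true run and the cautious run of $\pi$ reach this set. On $G_\ell$,*
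$$\Omega\le(1+6\eta H)\,\underline\Omega+2\Phi(\pi),\qquad\text{where }\ \Phi(\pi)=\sum_{e\in\mathcal E_0}\underline d^\pi(e)\,b_e .$$

Let $\mathrm{Dev}_\ell$ indicate that some action in the recorded episode of phase $\ell$ disagrees with $\pi^*_\ell$. Let $B_\ell$ be the sum of $b_e$ over the triples visited in this episode, including $0$. Finally, let $\beta_\ell=\mathbb P[G_\ell^c\mid\mathcal T_\ell]$. We show that deviations are paid for by visits to triples with little data.

**Lemma 3.5 (Deviations).** $\displaystyle\mathbb E[\mathrm{Dev}_\ell\mid\mathcal T_\ell]\le\frac{14H}{\gamma}\Big(\mathbb E[B_\ell\mid\mathcal T_\ell]+L\beta_\ell\Big).$

*Proof for decoupled priors.* By the factorization in Lemma 3.2, given $\mathcal T_\ell$, the transitions are independent of the reward distributions and $Y$. Reweighting by $g(Y)$ preserves both this independence and the law of the transitions. So the $Q$-value of a policy is the expectation, given $\mathcal T_\ell$, of $\sum_h\bar r_{e_h}$ along its path $e_1,\dots,e_H$.

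By (4), this sum is at least $cH$ on every path of $\pi^*_\ell$. On every path of $\pi_\ell$,
$$\sum_h\bar r_{e_h}\le cH-\gamma\,\mathrm{Dev}_\ell+HB_\ell .$$
Indeed, this follows from (4) if the path stays in $V$. Otherwise $B_\ell\ge1$ and the right side is at least $H$. Since $\pi_\ell$ is optimal, $\gamma\,\mathbb E[\mathrm{Dev}_\ell\mid\mathcal T_\ell]\le H\,\mathbb E[B_\ell\mid\mathcal T_\ell]$. ∎

### 3.3 Proof of Theorem 3.1

We use a standard martingale bound. Let $X_\ell\in[0,a]$ be adapted to a filtration, with conditional means $\bar X_\ell$ given the past. Each of the inequalities
$$\sum_{\ell\le T}X_\ell\le2\sum_{\ell\le T}\bar X_\ell+a\iota,\qquad\sum_{\ell\le T}\bar X_\ell\le2\sum_{\ell\le T}X_\ell+2a\iota \tag{5}$$
fails with probability at most $\exp(-\iota)$. This is Markov's inequality for the supermartingales $\exp\sum(X_\ell-2\bar X_\ell)/a$ and $\exp\sum(\bar X_\ell/2-X_\ell)/a$.

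**Proposition 3.6 (Steering).** *For any rule in step 1, with probability at least $1-\delta/2$,*
$$\sum_{\ell\le T}\mathrm{Dev}_\ell\le M:=150\,HDN\iota/\gamma=O(S^2AH^6\iota^2/\gamma^3).$$

*Proof.* Each visit to $e$ increments $n_e$. Hence, deterministically,
$$\sum_\ell B_\ell\le(D+1)N(2+\ln T)\le2DN\iota. \tag{6}$$
By Lemma 3.4(b) and Markov's inequality, $\sum_\ell L\beta_\ell\le1$ with probability at least $1-\delta/4$.

Use the filtration of transcripts. Apply the first inequality in (5) to $\mathrm{Dev}_\ell$, then Lemma 3.5, then the second inequality in (5) to $B_\ell\le H+1$. Outside a further event of probability $2\exp(-\iota)\le\delta/4$,
$$\sum_\ell\mathrm{Dev}_\ell\le\frac{28H}{\gamma}\big(4DN\iota+2(H+1)\iota+1\big)+\iota\le M.\qquad∎$$

Now use the traversal rule, and fix $e\in\mathcal E$. Let $\mathcal H_\ell$ be generated by $\mu$ and everything that precedes phase $\ell$. It determines $G_\ell$. Put $\underline W_{e'}=\max_\pi\underline d^\pi(e')$.

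On $G_\ell$, Lemma 3.4(c) for a policy attaining $W_e$ gives
$$W_e\le2\underline W_e+2\sum_{e'\in\mathcal E_0}\underline W_{e'}\,b_{e'}.$$
Each destination is drawn with probability $1/D$, and $\underline p\le p$ on $G_\ell$. Hence $\underline W_{e'}\le D\,\mathbb E[d^{\pi^*_\ell}(e')\mid\mathcal H_\ell]$ for all $e'\in\mathcal E_0$. Consequently, on $G_\ell$, a path $\tau^*$ of the target satisfies
$$\mathbb E\Big[\mathbf 1\{e\in\tau^*\}+\sum_{e'\in\tau^*}b_{e'}\ \Big|\ \mathcal H_\ell\Big]\ge\frac{W_e}{2D}.$$

The quantity in brackets is at most $H+2$. Couple $\tau^*$ with the recorded path $\tau_\ell$ so that they coincide unless $\mathrm{Dev}_\ell=1$. Then
$$X_\ell:=\mathbf 1\{e\in\tau_\ell\}+B_\ell+(H+2)\,\mathrm{Dev}_\ell\ \in[0,2H+4]$$
satisfies $\mathbb E[X_\ell\mid\mathcal H_\ell]\ge W_e/(2D)$ on $G_\ell$.

Apply the second inequality in (5) for each $e$, and combine it with (6), Lemma 3.4(b) and Proposition 3.6. The total failure probability is at most $D\exp(-\iota)+\delta/4+\delta/2\le\delta$. Outside this event, the number of recorded visits to each $e$ is at least
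$$\frac{TW_e}{4D}-(2H+4)\iota-2DN\iota-(H+2)M\ \ge\ \frac{TW_e}{4D}-4HM .$$

So it suffices that $T\ge4D(n+4HM)/\rho$. Take $T=\lceil CD\rho^{-1}(n+S^2AH^7\Lambda^2\gamma^{-3})\rceil$. Then $\iota=O(\Lambda+\ln C)$, and the requirement holds for a large absolute constant $C$. Finally, $K=LT$ gives (2). ∎

## 4 Extensions: Arbitrary Priors and Adaptive Agents

### 4.1 Arbitrary Priors

**Theorem 4.1.** *Consider any prior and $\epsilon\in[0,r_{\rm alt}/H)$ with $q=q(\epsilon)>0$. The conclusion of Theorem 3.1 holds with $\gamma=(r_{\rm alt}/H-\epsilon)/6$.*

When rewards and transitions are correlated, the means $\bar r_e$ no longer determine policy values. We compare the two policies from their first disagreement onward. The estimation error then scales with the probability of a disagreement, so the accuracy $\eta$ need not depend on $\rho$.

*Proof.* It remains to prove Lemma 3.5 when $\kappa=H$. In this case $cH\le r_{\rm alt}\le1$. Condition on $\mathcal T_\ell$, and write $\pi=\pi_\ell$, $\pi^*=\pi^*_\ell$ and $\Phi=\Phi(\pi)$.

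*Step 1: the first disagreement.* For a pair $z=(x,h)$ with $\pi(z)\ne\pi^*(z)$, let $\omega(z)$ be the probability under $\mu$ that $z$ is the first such pair reached. It is the same for both policies. Let $\underline\omega(z)$ be its analogue for the cautious run, and let $\Omega,\underline\Omega$ be the respective sums over $z$. Let $\mathrm{adv}(z)\in[-H,H]$ be the value of $\pi^*$ from $z$ minus that of $\pi$, under $\mu$.

On $G_\ell$ we have $\omega\ge\underline\omega$, and Lemma 3.4(c) gives
$$\mathrm{val}(\pi^*;\mu)-\mathrm{val}(\pi;\mu)=\sum_z\omega(z)\,\mathrm{adv}(z)\ \ge\ \sum_z\underline\omega(z)\,\mathrm{adv}(z)-6\eta H^2\underline\Omega-2H\Phi. \tag{7}$$

*Step 2: an affine lower bound.* Call a cautious run *complete* if it reaches the terminal state. For a vector $r$ of mean rewards, define:

- $\mathrm{lo}_z(r)$, the expected reward of the cautious run of $\pi^*$ from $z$;
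- $\mathrm{up}_z(r)$, the same for $\pi$, except that the total reward of a killed run is replaced by $H$.

Both lie in $[0,H]$. Both are affine in $r$, with coefficients determined by $\mathcal T_\ell$. On $G_\ell$, a cautious run can be coupled to be an initial segment of the true run. Hence $\mathrm{adv}(z)\ge\mathrm{lo}_z(r)-\mathrm{up}_z(r)$.

Substitute this into (7). Off $G_\ell$, the resulting inequality is violated by at most $2H$. Take the expectation under $Q$, using the optimality of $\pi$ and $Q(G^c_\ell)\le L\beta_\ell$:
$$0\ \ge\ \sum_z\underline\omega(z)\big(\mathrm{lo}_z(\bar r)-\mathrm{up}_z(\bar r)\big)-6\eta H^2\underline\Omega-2H\Phi-2HL\beta_\ell. \tag{8}$$

*Step 3: evaluation at $\bar r$.* Fix $z=(x,h)$ and let $k=H-h+1$. By Lemma 3.4(a), a cautious run is killed at an explored triple with probability at most $2\eta H$.

By (4), a complete run of $\pi^*$ collects $ck$. A run killed at an unexplored triple collects at least $r_{\rm alt}\ge ck$ from that triple alone. Thus $\mathrm{lo}_z(\bar r)\ge ck-2\eta H$.

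A complete run of $\pi$ starts with an off-target action, so it collects at most $ck-\gamma$. Let $u_z$ be the probability that the cautious run of $\pi$ from $z$ reaches an unexplored triple. Then $\mathrm{up}_z(\bar r)\le ck-\gamma+H(u_z+2\eta H)$. Therefore
$$\mathrm{lo}_z(\bar r)-\mathrm{up}_z(\bar r)\ge\gamma-4\eta H^2-Hu_z.$$

By the Markov property, $\sum_z\underline\omega(z)u_z\le\sum_{e\in\mathcal E\setminus V}\underline d^\pi(e)\le\Phi$. Since $10\eta H^2=\gamma/2$, (8) yields
$$\underline\Omega\le(6H\Phi+4HL\beta_\ell)/\gamma.$$

*Step 4: conclusion.* On $G_\ell$, Lemma 3.4(c) gives $\Omega\le2\underline\Omega+2\Phi\le(14H\Phi+8HL\beta_\ell)/\gamma$. Also on $G_\ell$,
$$\Phi\le\sum_{e\in\mathcal E_0}d^\pi(e)b_e=\mathbb E[B_\ell\mid\mu,\mathcal T_\ell].$$
Off $G_\ell$, use $\Omega\le1$. Since $\Omega=\mathbb E[\mathrm{Dev}_\ell\mid\mu,\mathcal T_\ell]$, averaging over $\mu$ proves Lemma 3.5. ∎

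### 4.2 Adaptive Agents

A *strategy* chooses each action based on all states, actions and rewards seen so far in the episode. Call an algorithm *adaptively BIC* if it recommends strategies, and each is optimal among all strategies conditional on being recommended. Then no agent gains by revising her plan at any history of positive probability.

**Theorem 4.2.** *Consider a reward-independent prior and $\epsilon\in[0,r_{\min})$ with $f=f_{\min}(\epsilon)>0$. Let $\gamma=(r_{\min}-\epsilon)/6$. Some adaptively BIC algorithm achieves $(\rho,n,\delta,K)$-traversal, where $K$ is given by (2) with $1/(\gamma q)$ replaced throughout by $(3/\gamma)^Hf^{-SAH}$.*

*Proof.* Let $L_0=\lceil2/(\gamma f^{SA})\rceil$, and use the phase length $L=L_0^H\le(3/\gamma)^Hf^{-SAH}$. Apply Lemma 3.3 separately to the explored triples of each stage $h$. Its proof then involves only weights on that stage, so $f^{SA}$ can replace $q$. We obtain functions $g_h\in[1/L_0,1]$ of the stage-$h$ recorded rewards. Set $g=\prod_hg_h$.

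Because $g$ is a product, (4) still holds. Moreover, under $Q$, the transitions and the $H$ per-stage families of reward distributions remain mutually independent.

Draw in advance a reward $\xi_e\sim R_e$ for each triple. Under any strategy, the triple $e_h$ visited at stage $h$ is independent of the stage-$h$ draws. So the $Q$-value of the strategy is $\mathbb E_Q\sum_h\bar r_{e_h}$. The table $\xi$ is independent of the transitions. Conditioning on it expresses this value as an average of values of strategies that ignore rewards. Hence some optimal strategy ignores rewards.

Recommend such a strategy on bit $1$. On bit $0$, recommend any optimal strategy; one exists by backward induction. The algorithm is adaptively BIC by the tower rule.

Recorded actions do not depend on rewards, so Lemma 3.2 holds. The proof of Lemma 3.5 in Section 3.2 and the arguments of Section 3.3 never require $\pi_\ell$ to be Markovian. They apply unchanged. ∎

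**Remark 4.3.** Theorem 4.2 does not extend to all decoupled priors, even under the assumptions of (1). Take $S=1$, $A=H=2$ and deterministic rewards. With probability $1/2$, the four rewards are independent and uniform on $\{0,1/2\}$. Otherwise all equal $1$, except that action 2 at stage 2 pays $1/2$. Then $r_{\rm alt}\ge1/4$ and $q_{\rm pun}(0)=1/32$. In the second case the agent's first reward reveals the model, so she never takes action 2 at stage 2.

## 5 Implications and Lower Bounds

Call a prior *traversable* if, for all $\rho,n,\delta$, some BIC algorithm achieves traversal with finite $K$.

**Corollary 5.1.** *Let $\mathcal C$ be a finite family of atomless priors for the mean of a Bernoulli reward. The following are equivalent.*

*(i) Each member of $\mathcal C$ has positive mass below the mean of each member.*

*(ii) Every reward-independent prior with marginals from $\mathcal C$ is traversable, for all $S,A,H$ and all priors on transitions.*

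*(iii) Every two-armed bandit with independent priors from $\mathcal C$ is traversable.*

*Proof.* Under (i), there is an $\epsilon$ below all the means such that each member has positive mass on $[0,\epsilon]$. Theorem 3.1 then gives (ii). Statement (iii) is a special case of (ii).

The last implication is the necessity argument of Sellke and Slivkins (2023). If (i) fails, there are two arms with $r_1>\mathbb E[r_2]$ almost surely. While arm 2 is untried, arm 1 has the strictly larger posterior mean. So arm 2 is never recommended. ∎

Passing from $q_{\rm pun}$ to $q$ can remove the exponential dependence on $SAH$. The next corollary is proved in Appendix B.

**Corollary 5.2.** *Consider a reward-independent prior with $\mathrm{Var}(r_e)\ge\sigma^2>0$ and $\Delta_e:=\mathbb E[r_e]-r_{\min}\le\sigma^2/4$ for all $e$. Then traversal is achievable with*
$$K\le\frac n\rho\,\exp\big(2\|\Delta\|_2^2/\sigma^2\big)\cdot\mathrm{poly}\Big(SAH,\ \frac1\sigma,\ \ln\frac{2}{\rho\delta}\Big).$$

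We now show that the thresholds and the leading term cannot be improved.

**Theorem 5.3.** *Fix $\alpha\in(0,1]$.*

*(a) For every $H$, some reward-independent prior has $r_{\rm alt}>0$ and $q_{\rm pun}((1+\alpha)r_{\rm alt})>0$, and is not traversable.*

*(b) For every $H\ge2$, some prior with $S=A=2$ has $r_{\rm alt}>0$ and $q_{\rm pun}((1+\alpha)r_{\rm alt}/H)>0$, and is not traversable.*

*(c) For all $\rho\in(0,1]$ and all small enough $\gamma,q>0$, there is a reward-independent prior with $S=A=H=2$ that has these parameters at $\epsilon=0$, and for which $(\rho,n,1/4,K)$-traversal requires $K=\Omega(n/(\rho\gamma q))$.*

*Proof.* All rewards below are deterministic given the model.

**(a)** Take one state and two actions, which pay $1/2$ and $(1+\alpha)/2$ at every stage. The first action is never recommended.

**(b)** We construct an action that almost always leads to the worse of two states. Let
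$$\Gamma=50/\alpha,\qquad J=4(H-1),\qquad r_0=\Gamma^{-J}/2,\qquad\epsilon=(1+\alpha)r_0/H\le r_0.$$

The states are $\mathsf y$ and $\mathsf z$, and episodes start at $\mathsf y$. The first-stage action 1 leads to $\mathsf y$ with probability $\alpha/4$, and to $\mathsf z$ otherwise. The triple $e^\circ=(\mathsf y,2,1)$ leads to an unknown state $t$. Between later stages the state does not change.

The reward of $e^\circ$ is uniform on $\{0,2r_0\}$. The other first-stage rewards are uniform on $\{\epsilon,2r_0\}$. These four rewards are independent of each other and of everything else.

Number the remaining triples $1,\dots,J$, and draw independent fair bits $\xi_1,\dots,\xi_J$. Let $s_j=r_0\Gamma^j$. Triple $j$ pays $s_j\xi_j$ if its state is $\mathsf y$, and $\epsilon+s_j\xi_j$ if its state is $\mathsf z$.

If all bits are zero, put $t_0=\mathsf y$. Otherwise take the largest $j$ with $\xi_j=1$, and let $t_0$ be the state to which triple $j$ does not belong. Let $t=t_0$ with probability $1-1/\Gamma$, and let $t$ be the other state otherwise.

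*The parameters.* Given $t$ and all other rewards, $\xi_j=1$ with probability at least $1/\Gamma$. So the conditional mean of reward $j$ is at least $s_j/\Gamma\ge r_0$. First-stage rewards have mean at least $r_0$, with equality at $e^\circ$. Thus $r_{\rm alt}=r_0$.

Given either value of $t$, all rewards are at most $\epsilon$ with positive probability. The likelihood of a totally censored ledger depends only on $t$. Hence $q_{\rm pun}(\epsilon)>0$.

*The triple $e^\circ$ is never visited.* Suppose that, almost surely, it is not visited before episode $k$. Let $\zeta$ list all rewards other than $r_{e^\circ}$. Given $\zeta$, the $k$-th recommendation is independent of $(t,r_{e^\circ})$.

Let $\pi$ be any policy that visits $e^\circ$. Let $\pi'$ be the random policy that takes action 1 first and uniformly random actions afterwards. We compare their expected values given $\zeta$.

- Suppose all bits are zero. Then $\pi$ earns at most $r_0+H\epsilon/\Gamma\le(1+\alpha/25)r_0$. Policy $\pi'$ earns at least $(1-\alpha/4)H\epsilon\ge(1+\alpha/2)r_0$.
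- Otherwise let $j$ be the largest index with $\xi_j=1$. Then $\pi$ earns at most $r_0+H\epsilon+\sum_{i<j}s_i+s_j/\Gamma\le6s_j/\Gamma=0.12\,\alpha s_j$. Policy $\pi'$ visits triple $j$ with probability at least $\alpha/8$, so it earns at least $0.125\,\alpha s_j$.

So $\pi'$ is strictly better for every $\zeta$. If $\pi$ were recommended with positive probability, some policy in the support of $\pi'$ would be a profitable deviation. By induction, $e^\circ$ is never visited, although $W_{e^\circ}=1$.

**(c)** Episodes start at $\mathsf y$. Action 1 stays there. Action 2 moves to $\mathsf z$ with probability $\rho$ and stays otherwise. The reward $R$ of $(\mathsf y,1,1)$ is $0$ with probability $u\le1/2$, and $1$ otherwise. The other seven rewards are uniform on $\{0,2r_0\}$, where $r_0\le1/8$. All rewards are independent. At $\epsilon=0$ we have $\gamma=r_0/6$ and $q=u/2^7$.

Let $F_k$ be the event that episode $k$ starts with action 2. Such a policy earns at most $4r_0$, while starting with action 1 earns at least $R$. Summing the BIC constraints over these policies gives $\mathbb E[\mathbf 1_{F_k}(4r_0-R)]\ge0$. Hence $\mathbb P[F_k,\,R=1]\le8r_0u$.

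Let $\nu$ be the number of visits to $(\mathsf z,1,2)$ in $K$ episodes. Then $\mathbb E[\nu\,\mathbf 1\{R=1\}]\le8r_0u\rho K$. Traversal requires $\mathbb P[\nu\ge n,\,R=1]\ge1/4$. So $K\ge n/(32r_0u\rho)$. ∎

## 6 Conclusions and Open Questions

Incentivized RL does not require known rewards to look negligible. When rewards are independent of transitions, it is enough that they can look slightly worse than unknown ones. Correlation between rewards and transitions costs exactly a factor of $H$ in this threshold. Reachability does not affect it.

Several questions remain. The additive term in (2) is probably far from optimal. We do not know whether adaptive agents force the factor $(3/\gamma)^H$ in Theorem 4.2. Exact leveling also uses exact knowledge of the prior, and it would be useful to know how much misspecification it tolerates.

## Appendix A: Proof of Lemma 3.4

**(a)** If $n_e\ge N$, then $S\iota/(\eta n_e)\le\eta$. Hence $\sum_x\underline p(x\mid e)\ge(1-\eta)/(1+\eta)\ge1-2\eta$.

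**(b)** Condition on $\mu$. For each $e\in\mathcal E_0$, draw in advance an i.i.d. sequence from $p(\cdot\mid e)$, to be used by the successive recorded visits to $e$.

For $m\sim\mathrm{Bin}(j,p)$ we have $\mathbb E\exp(\pm\eta m)\le\exp(jp(\pm\eta+\eta^2))$. So each side of
$$(1-\eta)jp-\iota/\eta\ \le\ m\ \le\ (1+\eta)jp+\iota/\eta$$
fails with probability at most $\exp(-\iota)$. A union bound over $e$, $x$ and $j\le T$ gives total failure probability at most $4DST\exp(-\iota)=\delta/(4TL)$.

Suppose none of these inequalities fails, and let $n_e\ge N$. The upper bound gives $\underline p(x\mid e)\le p(x\mid e)$. The lower bound gives
$$p(x\mid e)\le\frac{(1+\eta)n_e\,\underline p(x\mid e)+2\iota/\eta}{(1-\eta)n_e}\le(1+3\eta)\,\underline p(x\mid e)+\frac{3\iota}{\eta n_e}.$$
Summed over $x$, the last term is at most $3\eta N/n_e\le b_e$. If $n_e<N$, both conditions in $G_\ell$ are trivial.

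**(c)** Split $p(\cdot\mid e)$ into a *regular* part $\min\{p,(1+3\eta)\underline p\}$ and an *exceptional* remainder. On $G_\ell$, the remainder has mass at most $b_e$. Label each transition of the true run by the part it was drawn from.

The probability of following a given prefix of at most $H$ transitions, all regular, is at most $(1+3\eta)^H\le1+6\eta H\le2$ times its probability in the cautious run. So the set is reached by regular transitions with probability at most $(1+6\eta H)\underline\Omega$. Likewise, the first exceptional transition leaves from $e$ with probability at most $2\underline d^\pi(e)b_e$. Summing over $e$ completes the proof. ∎

## Appendix B: Proof of Corollary 5.2

Write $m_e=\mathbb E[r_e]$ and $v_e=\mathrm{Var}(r_e)$. Note that $\sigma^2\le v_e\le\min\{m_e,1/4\}$. Take $\epsilon=r_{\min}-\sigma^2/(4\sqrt D)\ge0$, and let $t_e=(m_e-\epsilon)/v_e\le1/2$.

Let $\mathbb P'$ be the product measure with density $\phi=\prod_e\big(1-t_e(r_e-m_e)\big)$ relative to the prior. Each factor is at least $1/2$. So under $\mathbb P'$, each $r_e$ has mean $\epsilon$ and variance at least $\sigma^2/2$. Moreover,
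$$\mathbb E[\phi^2]=\prod_e(1+t_e^2v_e)\le\exp\Big(\sum_e\frac{(m_e-\epsilon)^2}{\sigma^2}\Big)\le2\exp\big(2\|\Delta\|_2^2/\sigma^2\big).$$

Fix a probability vector $w$ and put $Z=\sum_ew_e(r_e-\epsilon)$. Under $\mathbb P'$, it has mean zero and variance $v\ge\sigma^2\|w\|_2^2/2$. By independence,
$$\mathbb E'[Z^4]\le3v^2+\|w\|_2^2\,v\le3v^2/\sigma^2.$$
Hölder's inequality gives $(\mathbb E'|Z|)^2\ge v^3/\mathbb E'[Z^4]\ge\sigma^2v/3$. Since $Z$ is centered, Cauchy–Schwarz gives $\mathbb P'[Z\le0]\ge(\mathbb E'|Z|/2)^2/v\ge\sigma^2/12$. A second application gives
$$\mathbb P[Z\le0]\ \ge\ \frac{\mathbb P'[Z\le0]^2}{\mathbb E[\phi^2]}\ \ge\ \frac{\sigma^4}{288}\exp\big(-2\|\Delta\|_2^2/\sigma^2\big).$$

Totally censored ledgers carry no information about rewards under this prior, so the right side lower-bounds $q(\epsilon)$. Apply Theorem 3.1 with $\gamma=\sigma^2/(24\sqrt D)$. ∎
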